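\documentclass[10pt,leqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\wh}{\widehat w}
\newcommand{\et}{\widetilde e}
\newcommand{\eh}{\widehat e}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dimt}{\widetilde{\dim}{}_Q^{\,r}(P;S)}
\newcommand{\dimh}{\widehat{\dim}{}_Q^{\,r}(P;S)}

\begin{document}
\title[Projection Estimates in Constrained Quantization]
{A Short Proof of the Projection Estimates in Constrained Quantization
of Compactly Supported Measures}
\author{Claude}
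\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a compactly supported probability on $\R^D$, let $e_{n,r}$ be
its $n$th quantization error of order $r$ with centers in a nonempty
closed set $S$, and let $L_r$ be the $L^r(P)$-norm of the distance to $S$.
Qian bounded the excess of $e_{n,r}$ over $L_r$ from above by ordinary
quantization errors $q_{n,r}(\mu)$ of a nearest-point projection $\mu$
of $P$. For $1\le r<\infty$, Qian also bounded it from below, assuming a
weighted growth condition with exponent $\beta$ and an $A_p$ condition
relative to a compactly supported probability $\eta$.
We give a short, self-contained proof of both theorems, with the same
hypotheses and constants. For $1\le r<\infty$ the estimates are arranged
in the chain
\[
 \kappa\,q_{n,\beta/p}(\eta)^\beta\le e_{n,r}^r-L_r^r
 \le\Lambda(e_{n,r}-L_r)\le2\Lambda\,q_{n,r}(\mu),
\]
where $\kappa,\Lambda>0$ do not depend on $n$, and only the first link
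needs the growth and $A_p$ conditions. The dimension bounds follow by
taking dimensions along this chain and estimating its two ends.
The pointwise inequalities are those of the original proof. Its
subsequence argument, its distinction between finite and infinite
supports, and its separate proof that $e_{n,r}\to L_r$ are not needed.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background and the problem}
The $n$th quantization error of a probability measures how closely $n$
centers can approximate it. The quantization dimension describes the
polynomial rate at which this error decreases. Graf and Luschgy~\cite{GL}
give a general account, and Kesseb\"ohmer~\cite{Kes} obtains formulas for
the dimension in terms of masses of balls.

If the centers are confined to a closed set $S$, the error may have a
positive limit, and the quantity of interest is the excess over that
limit. Pandey and Roychowdhury computed it for uniform and Cantor
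distributions under particular constraints~\cite{PR1,PR2}.
Qian~\cite{Q} proved two general theorems for compactly supported sources.
The first bounds the excess from above for every nonempty closed $S$.
The second bounds it from below under a growth condition and a weight
condition. Each consists of error estimates and of bounds for two kinds
of constrained quantization dimension.

The purpose of this article is to prove these two theorems more simply.
We keep the elementary steps used in~\cite{Q} for the error estimates:
the triangle inequality through a nearest point, the relocation of
centers, the mean value inequality for $t^r$, H\"older's inequality on one
large ball, and a union bound for balls. The simplification lies in the
passage from errors to dimensions, and it has two parts.

First, \cite[Lemma~15]{Q} compares quantization and box dimensions by
different arguments in the lower and upper cases. In the lower case the
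size of the codebook is a covering number $N_t$, which must be shown to
tend to infinity. This leads to a distinction between finite and infinite
supports and to a subsequence extraction in a power of the support. We use
$\lfloor t^{-\sigma}\rfloor$ centers instead, where $\sigma$ exceeds the
box dimension. This number tends to infinity and takes every large integer
value, whatever the measure. One argument then covers both dimensions and
every bounded set of full mass, so the full-mass box dimensions need not be
identified with those of the support.

Second, the mean value inequality relating the two excesses, which
\cite{Q} uses for the lower estimates, also places the upper estimates in
the same chain. Dimension is monotone along that chain. This replaces the
separate applications of the four-part transfer lemma \cite[Lemma~33]{Q}
to each excess and each bound. The convergence of the errors, proved
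beforehand in \cite[Lemma~8]{Q} by nets and dominated convergence, becomes
a consequence of the chain.

\subsection{Notation and main results}
Let $P$ be a Borel probability on $\R^D$ with compact support $K$, and let
$S\subset\R^D$ be nonempty and closed. We denote by $\rho(x,A)$ the
Euclidean distance from $x$ to $A$, and by $\Acal_n(A)$ the family of
nonempty subsets of $A$ with at most $n$ points, called \emph{codebooks}.
Put $b=\rho(\cdot,S)$ and, for $0<r\le\infty$,
\[
 e_{n,r}=\inf_{\alpha\in\Acal_n(S)}\|\rho(\cdot,\alpha)\|_{L^r(P)},
 \qquad L_r=\|b\|_{L^r(P)},\qquad \et_{n,r}=e_{n,r}-L_r.
\]
For $r=\infty$ the norm is the maximum over $K$. For finite $r$, put also
\[
 \Delta_{n,r}=e_{n,r}^r-L_r^r,\qquad \eh_{n,r}=\Delta_{n,r}^{1/r}.
\]
These excesses are nonincreasing in $n$. They are nonnegative because
$\rho(\cdot,\alpha)\ge b$ for $\alpha\subset S$.

Let $E$ be the set of $a\in S$ such that $|x-a|=b(x)$ for some $x\in K$.
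A \emph{Borel nearest-point selector} is a Borel map $T:K\to E$ with
$|x-T(x)|=b(x)$. Both theorems concern an arbitrary given selector $T$.
Set
\[
 \mu=T_*P,\qquad E_\mu=\supp\mu,\qquad
 M_0=1+L_\infty+\diam E,\qquad \Lambda=rM_0^{r-1}\quad(1\le r<\infty).
\]
For a finite Borel measure $\nu$, a Borel probability $\eta$, and
$0<s<\infty$, define
\begin{gather*}
 \Vcal_{n,s}(\nu;A)=\inf_{\alpha\in\Acal_n(A)}\int\rho(y,\alpha)^s\,d\nu(y),
 \qquad q_{n,s}(\eta;A)=\Vcal_{n,s}(\eta;A)^{1/s},\\
 c_n(E;A)=\inf_{\alpha\in\Acal_n(A)}\sup_{y\in E}\rho(y,\alpha).
\end{gather*}
The argument $A$ is dropped when $A=\R^D$.

The lower and upper dimensions of a nonincreasing sequence $u_n\to0$ are
\begin{equation}\label{eq:dim}
 \underline{\dim}\,u=\liminf_{n\to\infty}\frac{\log n}{-\log u_n},\qquad
 \overline{\dim}\,u=\limsup_{n\to\infty}\frac{\log n}{-\log u_n},
\end{equation}
where the quotient is $0$ if $u_n=0$. For a nonempty bounded set $A$, let
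$N_t(A)$ be the smallest size of a cover of $A$ by closed balls of radius
$t$. The lower and upper box dimensions of $A$ are the lower and upper
limits of $\log N_t(A)/(-\log t)$ as $t\downarrow0$.

\emph{A statement about dimensions written without bars stands for two
statements: one in which all dimensions are lower, and one in which all
are upper.} With this convention, $\dimt$, $\dimh$ and $D_s(\eta)$ denote
the dimensions of the sequences $\et_{n,r}$, $\eh_{n,r}$ and
$q_{n,s}(\eta)$. The box dimension is written $\dim_B$, and
\[
 \dim_B^*\mu=\inf\{\dim_BA: A\subset E_\mu\text{ Borel},\ \mu(A)=1\}.
\]

\begin{theorem}[Upper estimates, {\cite[Theorem~1]{Q}}]\label{thm:upper}
For every Borel nearest-point selector $T$ and every $n\ge1$,
\begin{align}
 \et_{n,r}&\le q_{n,r}(\mu;E_\mu)\le2q_{n,r}(\mu)
   &&(1\le r<\infty),\label{eq:U1}\\
 \Delta_{n,r}&\le\Lambda q_{n,1}(\mu;E_\mu)\le2\Lambda q_{n,1}(\mu)
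   &&(1\le r<\infty),\label{eq:U2}\\
 \Delta_{n,r}&\le q_{n,r}(\mu;E_\mu)^r\le2^rq_{n,r}(\mu)^r
   &&(0<r<1),\label{eq:U3}\\
 0\le\et_{n,\infty}&\le c_n(E;E)\le2c_n(E).\label{eq:U4}
\end{align}
For $1\le r<\infty$, the sequences $\et_{n,r}$ and $\eh_{n,r}$ tend to
zero, and
\begin{equation}\label{eq:Udim}
 \frac1r\,\dimh\le\dimt\le\dim_B^*\mu\le\dim_BE.
\end{equation}
\end{theorem}

The second theorem has two hypotheses. Choose $a_0\in S$ and $R\ge1$ with
$K\subset\overline B(0,R)$, and let $C=S\cap\overline B(0,2R+|a_0|+1)$.
The \emph{growth condition} asks for $\beta>0$, a Borel set $F\subset K$,
and a Borel function $w:F\to[0,\infty)$ with $\int_Fw\,dP<\infty$ such that
\begin{equation}\label{eq:growth}\tag{G}
 |x-a|^r-b(x)^r\ge w(x)\,|a-T(x)|^\beta\qquad(x\in F,\ a\in C).
\end{equation}
The weight condition is that of Muckenhoupt~\cite{Mu}, taken relative to a
compactly supported Borel probability $\eta$. For $1<p<\infty$, a function
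$v\in L^1(\eta)$ belongs to $A_p(\eta)$ if $v>0$ almost everywhere and
\begin{equation}\label{eq:Ap}
 [v]_{A_p(\eta)}=\sup_Q\left(\frac1{\eta(Q)}\int_Qv\,d\eta\right)
 \left(\frac1{\eta(Q)}\int_Qv^{-1/(p-1)}\,d\eta\right)^{p-1}<\infty,
\end{equation}
where $Q$ ranges over the balls of positive radius with center in
$\supp\eta$.

\begin{theorem}[Lower estimates, {\cite[Theorem~2]{Q}}]\label{thm:lower}
Let $1\le r<\infty$, assume \eqref{eq:growth}, and let $\nu_F=T_*(wP|_F)$.
Assume that $d\nu_F=\wh\,d\eta$, where $\eta$ is a compactly supported
Borel probability, $1<p<\infty$, and $\wh\in A_p(\eta)$. Let
\[
 s=\beta/p,\qquad W=\nu_F(\R^D),\qquad\kappa=W/[\wh]_{A_p(\eta)}.
\]
Then $\kappa$ is positive and finite, and for all $n\ge1$,
\begin{gather}
 \Delta_{n,r}\ge\Vcal_{n,\beta}(\nu_F;C)\ge\Vcal_{n,\beta}(\nu_F)
   \ge\kappa\,q_{n,s}(\eta)^\beta,\label{eq:L1}\\
 \et_{n,r}\ge\frac\kappa\Lambda\,q_{n,s}(\eta)^\beta,\qquad
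 \eh_{n,r}\ge\kappa^{1/r}q_{n,s}(\eta)^{\beta/r}.\label{eq:L2}
\end{gather}
The dimensions satisfy
\begin{equation}\label{eq:Ldim}
 \dimt\ge\frac1r\,\dimh\ge\frac1\beta\,D_s(\eta).
\end{equation}
If there are also $d,M>0$ such that $\eta(B(y,t))\le Mt^d$ for all
$y\in\R^D$ and $t>0$, then
\begin{equation}\label{eq:Lrate}
 \Delta_{n,r}\ge\kappa\left(\frac d{d+s}\right)^p(Mn)^{-\beta/d},\qquad
 \dimt\ge\frac d\beta,\qquad\dimh\ge\frac{rd}\beta.
\end{equation}
\end{theorem}

Section~\ref{sec:prelim} proves the facts about centers and dimensions
that we need. Sections~\ref{sec:upper} and~\ref{sec:lower} prove
Theorems~\ref{thm:upper} and~\ref{thm:lower}, and
Section~\ref{sec:example} illustrates them. References in these sections
give credit only; no proof relies on them.

\section{Preliminary Results}\label{sec:prelim}
\subsection{The projection set and its codebooks}
The set of pairs $(x,a)\in K\times S$ with $|x-a|=b(x)$ is closed and
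bounded, since $b$ is continuous and $K$ is compact. Its projection $E$ is
therefore compact, and $\mu(E)=1$ gives $E_\mu\subset E\subset S$.
The following standard comparison is proved as in \cite[Lemma~14]{Q}.

\begin{lemma}\label{lem:two}
For $0<r<\infty$ we have $q_{n,r}(\mu;E_\mu)\le2q_{n,r}(\mu)$. Moreover,
$c_n(E;E)\le2c_n(E)$.
\end{lemma}
\begin{proof}
Let $A$ be $E_\mu$ or $E$. Given $\alpha\in\Acal_n(\R^D)$, move each
$a\in\alpha$ to a nearest point $a'\in A$. For $y\in A$ we have
$|y-a'|\le|y-a|+|a-a'|\le2|y-a|$. The new codebook $\alpha'\in\Acal_n(A)$
thus satisfies $\rho(\cdot,\alpha')\le2\rho(\cdot,\alpha)$ on $A$, which
gives both inequalities.
\end{proof}

\subsection{Dimensions of sequences}
By \eqref{eq:dim}, $\dim(u^\theta)=\theta^{-1}\dim u$ for $\theta>0$.
For large $n$, the reciprocal of the quotient in \eqref{eq:dim} is
$-\log_nu_n\in(0,\infty]$, including when $u_n=0$. Hence, in $[0,\infty]$,
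\[
 1/\underline{\dim}\,u=\limsup_n(-\log_nu_n),\qquad
 1/\overline{\dim}\,u=\liminf_n(-\log_nu_n).
\]
Since $\log_nc\to0$ for every constant $c>0$, any two nonincreasing
sequences tending to zero satisfy
\begin{equation}\label{eq:monotone}
 u_n\le c\,v_n\ \text{ for all }n\quad\Longrightarrow\quad\dim u\le\dim v.
\end{equation}

The next comparison is classical for the support \cite[Section~11]{GL}.
Helfter~\cite[Theorem~C]{He} gives a full-mass version at order one, with
the quantization dimension defined through the number of centers needed
for a prescribed error.

\begin{lemma}\label{lem:box}
Let $\eta$ be a Borel probability, let $A$ be a bounded Borel set with
$\eta(A)=1$, and let $0<s<\infty$. Then $q_{n,s}(\eta)\to0$ and
$D_s(\eta)\le\dim_BA$.
\end{lemma}
\begin{proof}
Write $q_n=q_{n,s}(\eta)$. The centers of a cover of $A$ show that
$q_n\le t$ whenever $n\ge N_t(A)$. In particular, $q_n\to0$.

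Fix $\sigma>\dim_BA$, and call $t\in(0,1)$ \emph{good} if
$N_t(A)\le t^{-\sigma}$. For good $t$, put $n=\lfloor t^{-\sigma}\rfloor$.
Since $N_t(A)$ is an integer, $n\ge N_t(A)$. Thus $q_n\le t$, and
\[
 \frac{\log n}{-\log q_n}\le\frac{\log t^{-\sigma}}{-\log t}=\sigma.
\]
For the lower dimension, there are arbitrarily small good $t$, so this
holds for arbitrarily large $n$. For the upper dimension, all small $t$
are good, so it holds for all large $n$. Hence $D_s(\eta)\le\sigma$.
\end{proof}

\section{Upper Asymptotics for the Errors and Dimensions}\label{sec:upper}
We shall use the mean value inequality
\begin{equation}\label{eq:mvt}
 v^r-u^r\le\Lambda(v-u)\qquad(0\le u\le v\le M_0,\ 1\le r<\infty).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\alpha\in\Acal_n(E)$, and put $f=\rho(\cdot,\alpha)$ and
$g=f\circ T$. The function $f$ is $1$-Lipschitz, and $g\le\diam E$, so
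\begin{equation}\label{eq:triangle}
 f\le b+g\le M_0\qquad\text{on }K.
\end{equation}
The law of $g$ under $P$ is the law of $f$ under $\mu$. Since
$\alpha\subset S$, it follows that
\begin{align*}
 \et_{n,r}&\le\|b+g\|_{L^r(P)}-\|b\|_{L^r(P)}\le\|f\|_{L^r(\mu)}
   &&(1\le r<\infty),\\
 \Delta_{n,r}&\le\int\bigl((b+g)^r-b^r\bigr)\,dP\le\Lambda\int f\,d\mu
   &&(1\le r<\infty),\\
 \Delta_{n,r}&\le\int\bigl((b+g)^r-b^r\bigr)\,dP\le\int f^r\,d\mu
   &&(0<r<1),\\
 \et_{n,\infty}&\le\sup_K(b+g)-\max_Kb\le\sup_Ef.
\end{align*}
The first three lines use, in order, Minkowski's inequality,
\eqref{eq:mvt}, and the subadditivity of $t^r$. Take the infimum over
$\Acal_n(E_\mu)$ in these lines and over $\Acal_n(E)$ in the last.
With Lemma~\ref{lem:two}, this proves \eqref{eq:U1}--\eqref{eq:U4}.

Now let $1\le r<\infty$. By \eqref{eq:triangle}, $L_r\le e_{n,r}\le M_0$.
Therefore \eqref{eq:mvt} and \eqref{eq:U1} give the chain
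\begin{equation}\label{eq:chain}
 \eh_{n,r}^{\,r}=\Delta_{n,r}\le\Lambda\,\et_{n,r}
 \le2\Lambda\,q_{n,r}(\mu).
\end{equation}
Its last term tends to zero by Lemma~\ref{lem:box}, so all its terms do.
Apply \eqref{eq:monotone} to the chain, and then Lemma~\ref{lem:box} to
each Borel subset of $E_\mu$ of full mass:
\[
 \frac1r\,\dimh\le\dimt\le D_r(\mu)\le\dim_B^*\mu
 \le\dim_BE_\mu\le\dim_BE.\qedhere
\]
\end{proof}

\section{Lower Asymptotics for the Errors and Dimensions}\label{sec:lower}
The power rate comes from the following estimate, which is a special case
of a theorem of Riegler, Koliander and B\"olcskei~\cite[Theorem~4.1]{RKB}.
The same calculation occurs in the proof of \cite[Theorem~19]{Q}.

\begin{lemma}\label{lem:ball}
Let $d,M,s>0$, and let $\eta$ be a Borel probability with
$\eta(B(y,t))\le Mt^d$ for all $y\in\R^D$ and $t>0$. Then
\[
 q_{n,s}(\eta)^s\ge\frac d{d+s}\,(Mn)^{-s/d}\qquad(n\ge1).
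\]
\end{lemma}
\begin{proof}
Let $\alpha\in\Acal_n(\R^D)$, $f=\rho(\cdot,\alpha)$, and $h=(Mn)^{-1/d}$.
The set $\{f<ht^{1/s}\}$ is a union of at most $n$ balls of radius
$ht^{1/s}$, so its mass is at most $t^{d/s}$. Hence
\[
 \int(f/h)^s\,d\eta=\int_0^\infty\eta\{f\ge ht^{1/s}\}\,dt
 \ge\int_0^1(1-t^{d/s})\,dt=\frac d{d+s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $\alpha\in\Acal_n(S)$, form $\alpha'\in\Acal_n(C)$ by moving every
center $a\notin C$ to $a_0$. For such a center and $x\in K$,
\[
 |x-a|\ge|a|-R>R+|a_0|\ge|x-a_0|,
\]
so $\rho(\cdot,\alpha)\ge\rho(\cdot,\alpha')\ge b$ on $K$. For each
$x\in F$, apply \eqref{eq:growth} to a point of $\alpha'$ nearest to $x$.
Integration gives
\[
 \int_K\bigl(\rho(x,\alpha)^r-b(x)^r\bigr)\,dP(x)
 \ge\int_Fw(x)\,\rho(T(x),\alpha')^\beta\,dP(x)
 =\int\rho(y,\alpha')^\beta\,d\nu_F(y).
\]
The right side is at least $\Vcal_{n,\beta}(\nu_F;C)$, which proves the
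first inequality in \eqref{eq:L1}. The second holds because
$C\subset\R^D$.

For the third, put $I=\int\wh^{-1/(p-1)}\,d\eta$. Both $I$ and
$W=\int\wh\,d\eta$ are positive, since $0<\wh<\infty$ almost everywhere.
Taking a ball $Q\supset\supp\eta$ in \eqref{eq:Ap} gives
$WI^{p-1}\le[\wh]_{A_p(\eta)}<\infty$, and so $0<\kappa\le I^{1-p}<\infty$.
Let $\alpha\in\Acal_n(\R^D)$ and $f=\rho(\cdot,\alpha)$. H\"older's
inequality for the product $f^s=(f^\beta\wh)^{1/p}\,\wh^{-1/p}$ yields
\[
 q_{n,s}(\eta)^\beta\le\left(\int f^s\,d\eta\right)^p
 \le I^{p-1}\int f^\beta\,\wh\,d\eta\le\frac1\kappa\int f^\beta\,d\nu_F.
\]
The infimum over $\alpha$ completes \eqref{eq:L1}.

The chain \eqref{eq:chain} now extends to the left:
\[
 \kappa\,q_{n,s}(\eta)^\beta\le\eh_{n,r}^{\,r}\le\Lambda\,\et_{n,r}.
\]
This gives \eqref{eq:L2}. All three sequences tend to zero, and
\eqref{eq:monotone} gives \eqref{eq:Ldim}.

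Finally, assume the ball condition. Raising the inequality of
Lemma~\ref{lem:ball} to the power $p$ and inserting it in \eqref{eq:L1}
gives the first bound in \eqref{eq:Lrate}. The sequence $n^{-1/d}$ has
dimension $d$, so the same lemma and \eqref{eq:monotone} give
$D_s(\eta)\ge d$. The other two bounds follow from \eqref{eq:Ldim}.
\end{proof}

\section{A Geometric Example}\label{sec:example}
Both proofs pass through the inequality $r^{-1}\dimh\le\dimt$. It can be
an equality, and it can be strict, as the following analogue of the lifted
Cantor distribution in \cite[Section~5.3]{Q} shows.

\begin{example}
Let $S=\R\times\{0\}$, and let $P$ be uniform on $[0,1]\times\{\ell\}$,
where $\ell\ge0$. Then $\mu$ is uniform on $E=[0,1]\times\{0\}$. Take
$r=\beta=2$, $F=K$, $w=1$, and $\eta=\mu$, so that $\wh=1$.
By the Pythagorean theorem, \eqref{eq:growth} holds with equality for all
$a\in S$, and $\Delta_{n,2}=\Vcal_{n,2}(\mu;S)$. Lemma~\ref{lem:ball} at
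order $2$, with $d=1$ and $M=2$, bounds this cost below by $1/(12n^2)$.
The midpoints of $n$ equal subintervals attain that value. Thus
\[
 \eh_{n,2}=\frac1{\sqrt{12}\,n},\qquad
 \et_{n,2}=\sqrt{\ell^2+\frac1{12n^2}}-\ell.
\]
The sequence $\eh_{n,2}$ has dimension $1$ for every $\ell$. If $\ell>0$,
then $\et_{n,2}$ has dimension $1/2$, and both dimension bounds in
\eqref{eq:Lrate} are attained. If $\ell=0$, then $\et_{n,2}$ has dimension
$1=\dim_BE$, and the first inequality in \eqref{eq:Udim} is the only
strict one.
\end{example}

\begin{thebibliography}{RKB23}

\bibitem[GL00]{GL}
Siegfried Graf and Harald Luschgy,
\emph{Foundations of quantization for probability distributions},
Lecture Notes in Mathematics, vol.~1730, Springer, Berlin, 2000.

\bibitem[Hel22]{He}
Mathieu Helfter, \emph{Scales}, arXiv:2206.05231.

\bibitem[Kes26]{Kes}
Marc Kesseb\"ohmer,
\emph{Quantization dimensions on metric measure spaces via ball counts},
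arXiv:2612.31441.

\bibitem[Muc72]{Mu}
Benjamin Muckenhoupt,
\emph{Weighted norm inequalities for the Hardy maximal function},
Trans. Amer. Math. Soc. \textbf{165} (1972), 207--226.

\bibitem[PR23a]{PR1}
Megha Pandey and Mrinal Kanti Roychowdhury,
\emph{Constrained quantization for probability distributions},
arXiv:2305.11110.

\bibitem[PR23b]{PR2}
Megha Pandey and Mrinal Kanti Roychowdhury,
\emph{Constrained quantization for the Cantor distribution},
arXiv:2306.16653.

\bibitem[Qia25]{Q}
Chenxing Qian,
\emph{Asymptotics of constrained quantization for compactly supported
measures}, arXiv:2505.10801. Numbering refers to the version containing
the weighted projection lower estimates.

\bibitem[RKB23]{RKB}
Erwin Riegler, G\"unther Koliander, and Helmut B\"olcskei,
\emph{Lossy compression of general random variables},
Information and Inference \textbf{12} (2023); arXiv:2111.12312.

\end{thebibliography}
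\end{document}
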